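# High-dimensional classification under margin conditions without regularity of the decision boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, for data dominated by an unknown strongly log-concave measure, a margin condition alone makes the cost of classification at a fixed accuracy polynomial in the dimension $d$. Every Borel set with margin exponent $\gamma$ is approximated to accuracy $\epsilon$ by a polynomial of degree $k=O(\epsilon^{-2/\gamma}\log^2(1/\epsilon))$, and on the unit cube by a shallow ReLU network with $d^{O(k)}$ neurons. One linear program learns it from $d^{O(k)}$ samples under arbitrary label noise. The exponent is optimal up to the logarithmic factor. The main step is a sharp, dimension-free Jackson inequality: for every strongly log-concave measure $\nu$, the squared $L^2(\nu)$ distance from $f$ to the polynomials of degree $k$ is at most $\frac1{k+1}\int|\nabla f|^2d\nu$.

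## 1 Introduction

A binary classifier is the indicator $\mathbf 1_\Omega$ of a Borel set $\Omega\subset\mathbb R^d$, $d\ge2$, and we want to recover it from labelled points drawn from a probability measure $\mu$. The task should be easier when few points lie near the decision boundary. Writing $\partial_\delta\Omega:=\{x:\operatorname{dist}(x,\partial\Omega)\le\delta\}$, this is expressed by the margin condition.

**(M)** There are $C\ge1$ and $\gamma>0$ such that $\mu(\partial_\delta\Omega)\le C\delta^\gamma$ for all $\delta>0$.

García and Petersen [11] showed that neural networks avoid the curse of dimensionality under (M) if $\partial\Omega$ consists of graphs of Barron functions. That is a strong assumption on the unknown set, and their estimator solves a non-convex problem. We ask whether the margin can do the work by itself, and whether an efficient algorithm can exploit it.

Some assumption on the data is necessary. Under (M) alone, Lipschitz boundaries already force the rate $n^{-\gamma/(\gamma+d-1)}$ for $n$ samples [12]. We call a probability measure *strongly log-concave* if it has a density $e^{-V}$, where $V:\mathbb R^d\to\mathbb R\cup\{\infty\}$ and $V(x)-|x|^2/2$ is convex. Our assumption is the following.

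**(D)** There are $A\ge1$ and a strongly log-concave probability measure $\nu$ such that $\mu\le A\nu$.

The learner does not know $\nu$, and its coordinates may be dependent. For example, $\nu$ may be a standard Gaussian conditioned on any convex body, such as $[0,1]^d$. Deleting points near $\partial\Omega$, which is how margins are created in the experiments of [11], only divides $A$ by the fraction of points retained. Hence (D) is compatible with every margin exponent. We obtain the following results.

(i) **Theorem 1.** Polynomial approximation under any strongly log-concave measure obeys the same bound as under the Gaussian measure, with the same constant, for every degree and dimension. Degree zero is the Poincaré inequality of Brascamp and Lieb [4].

(ii) **Theorems 2 and 3, Corollary 4.** Under (M) and (D), every Borel set is approximated by polynomials of a degree independent of $d$, and is learned by minimizing the hinge loss over them. In particular, intersections of $M$ halfspaces are learned with arbitrary noise in time $d^{O(\log M)}$, at fixed accuracy, under every log-concave density with bounded condition number.

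(iii) **Theorem 5.** No algorithm improves the exponent of $d$ by more than a logarithmic factor. Moreover, polynomially many samples no longer suffice if $\nu$ is replaced by a mixture of two strongly log-concave measures.

Our bounds are polynomial in $d$ but not in $1/\epsilon$. By Theorem 5, polynomial dependence on both requires a further assumption, such as the Barron regularity in [11].

### 1.1 Background

Rates for neural network classifiers were proved in [15] for Hölder boundaries and in [6, 11] for Barron boundaries. They rely on the regularity of the boundary. Without such regularity, the closest earlier results are these.

(I) For the Gaussian measure, Theorem 1 follows from the Hermite expansion. Klivans, O'Donnell and Servedio [17] used this expansion to learn sets of Gaussian surface area $\Gamma$ in time $d^{O(\Gamma^2/\epsilon^4)}$. This corresponds to $\gamma=1$ and Gaussian $\mu$.

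(II) Under general log-concave or subgaussian distributions, polynomial approximation was obtained for halfspaces [13], functions of a few halfspaces [14], and functions of a low-dimensional projection [7]. The degree in these results grows with the dimension of the projection.

(III) Caffarelli's contraction theorem [5] transfers Gaussian eigenvalue bounds to strongly log-concave measures, as shown by E. Milman [19]. The resulting approximants involve the transport map of $\nu$. They are not polynomials, and the learner does not know them.

(IV) Bizeul and Klartag [1] studied regression of Lipschitz functions under log-concave measures. They showed that polynomial estimators are minimax optimal in a wide range of parameters, *provided* the polynomial approximation rate matches the Gaussian one. Theorem 1 establishes that rate for all strongly log-concave measures.

We are not aware of an earlier dimension-free bound, tending to zero with the degree, for this class of measures. Second-order refinements of the Poincaré inequality appear in [3, 8]. Like [8], we use Bochner's formula and duality, that is, Hörmander's $L^2$ method. To reach every degree, we run the method on symmetric tensor fields with a Hodge-type correction and show that the correction costs nothing. Log-concavity alone does not suffice: for the weight $e^{-|x|}$ on the line, no inequality of this form holds with constants tending to zero [18].

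### 1.2 Polynomials, networks and the hinge loss

Let $\mathcal P_k$ be the space of polynomials on $\mathbb R^d$ of degree at most $k$. Its dimension is $\binom{d+k}{k}\le(d+1)^k$. A shallow ReLU network with $N$ neurons is a function
$$\Phi(x)=a_0+\sum_{i=1}^Na_i\max\{0,\langle w_i,x\rangle+b_i\}.$$

Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{0,1\}$ with first marginal $\mu$, and let $S=((x_i,y_i))_{i=1}^n$ be an i.i.d. sample from it. The risk of a classifier $h$ is $\mathcal E(h):=\mathcal D(h(x)\ne y)$. The labels are *noiseless* if $\mathcal E(\mathbf 1_\Omega)=0$. The hinge loss is $\phi(u,y):=\max\{0,1-(2y-1)(2u-1)\}$.

We study the estimator
$$\widehat P\in\operatorname*{argmin}_{P\in\mathcal P_k}\frac1n\sum_{i=1}^n\phi(P(x_i),y_i),\qquad \widehat h_S:=\mathbf 1_{\{\widehat P\ge\widehat t\}},\tag{1}$$
where $\widehat t\in[0,1]$ minimizes the number of training errors. Finding $\widehat P$ is a linear program of size polynomial in $n$ and $\dim\mathcal P_k$, and $\widehat t$ is found by sorting. This is the algorithm of [13] with the hinge loss in place of the absolute loss.

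### 1.3 Strongly log-concave measures

Let $\nu=e^{-V}dx$ be a probability measure for which $V-|x|^2/(2\sigma^2)$ is convex. We use three standard facts [2, 4, 20].

- **(F1)** If $f$ is locally Lipschitz and $\nabla f\in L^2(\nu)$, then $f\in L^2(\nu)$ and $\operatorname{Var}_\nu f\le\sigma^2\int|\nabla f|^2d\nu$.
- **(F2)** If $f$ is $1$-Lipschitz with mean zero, then $\int e^{af}d\nu\le e^{a^2\sigma^2/2}$ for all $a\in\mathbb R$.
- **(F3)** For $t>0$, the measure $\nu_t:=\nu*\mathcal N(0,tI)$ has a smooth positive density $e^{-V_t}$ with $\nabla^2V_t\succeq I/(\sigma^2+t)$.

The choice $\sigma=1$ in (D) only fixes the unit of length.

For a standard Gaussian vector $Z$, put $G_sg(x):=\mathbb E\,g(x+\sqrt sZ)$. The operator $G_s$ maps $\mathcal P_k$ to itself. For measurable $g$ of polynomial growth, Parseval's identity for Hermite polynomials reads
$$\sum_{j\ge0}\frac{s^j}{j!}\,|\nabla^jG_sg(x)|^2=G_s(g^2)(x).\tag{2}$$
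Here and below, the squared norm of a tensor is the sum of the squares of all its entries.

## 2 Main results

We use the following parameters.

**(P1)** $\Omega\subset\mathbb R^d$ is a Borel set, and $\mu$ satisfies (M) and (D) with constants $C,\gamma,A$.

**(P2)** For an accuracy $\epsilon\in(0,1)$,
$$k_\epsilon:=\left\lceil64\,(2C/\epsilon)^{2/\gamma}\log^2(6A/\epsilon)\right\rceil .$$

Note that $k_\epsilon$ does not depend on $d$. All our upper bounds rest on the following inequality.

**Theorem 1.** *Let $\nu$ be a strongly log-concave probability measure on $\mathbb R^d$, and let $k\ge0$ be an integer. Every locally Lipschitz $f\in L^2(\nu)$ satisfies*
$$\inf_{P\in\mathcal P_k}\int(f-P)^2d\nu\le\frac1{k+1}\int|\nabla f|^2d\nu.\tag{3}$$
*Moreover, for every measurable $g:\mathbb R^d\to[-1,1]$ and every $s>0$,*
$$\inf_{P\in\mathcal P_k}\int(G_sg-P)^2d\nu\le(1+s)^{-(k+1)}.\tag{4}$$

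Equality holds in (3) when $\nu$ is the standard Gaussian and $f$ is a Hermite polynomial of degree $k+1$.

For the proof, we write a function orthogonal to $\mathcal P_k$ as the weighted divergence of a gradient. We then represent that gradient by a Hessian, and continue for $k+1$ steps. Bochner's formula gains one unit at each step. The difficulty is that the weighted divergence of a Hessian need not be a gradient, so a correction term appears. An algebraic identity shows that it has the favourable sign.

The next result passes from smooth functions to classifiers.

**Theorem 2.** *Let $\mu$ satisfy (D) and let $\Omega$ be any Borel set. For all $k\ge1$ and $\delta\in(0,1]$, there is $P\in\mathcal P_k$ with*
$$\int|\mathbf 1_\Omega-P|\,d\mu\le\mu(\partial_\delta\Omega)+3Ae^{-\delta\sqrt k/8}.\tag{5}$$
*In particular, under (P1) and (P2), some $P\in\mathcal P_{k_\epsilon}$ satisfies $\int|\mathbf 1_\Omega-P|\,d\mu\le\epsilon$. If in addition $\mu([0,1]^d)=1$, then a shallow ReLU network $\Phi$ with at most $(4d)^{2k_\epsilon}$ neurons satisfies $\int|\mathbf 1_\Omega-\Phi|\,d\mu\le2\epsilon$.*

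To prove this, we add Gaussian noise to a point and resample it from the posterior under $\nu$. The point may move far, but its signed distance to $\partial\Omega$ changes little. The averaged label is therefore close to $\mathbf 1_\Omega$, and (4) applies to it.

We now bound the risk of the estimator (1). Nothing is assumed about the labels.

**Theorem 3.** *Assume (P1) and (P2), and take $k=k_\epsilon$ in (1). For every $\mathcal D$ with first marginal $\mu$,*
$$\mathbb E\,\mathcal E(\widehat h_S)\le\mathcal E(\mathbf 1_\Omega)+\epsilon+c\sqrt{(d+1)^{k_\epsilon}/n},$$
*where $c$ is an absolute constant.*

For polytopes the margin condition can be verified directly. This extends the Gaussian result of [17] on intersections of halfspaces, and keeps the exponent logarithmic in their number.

**Corollary 4.** *Let $\mu=e^{-V}dx$ with $V\in C^2(\mathbb R^d)$ and $I\preceq\nabla^2V\preceq\kappa I$. Let $\mathcal D$ have first marginal $\mu$, and let $\mathrm{opt}_M$ be the infimum of the risk over intersections of $M$ halfspaces. For some*
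$$k=O\big(\kappa\log(2M)\,\epsilon^{-2}\log^2(2/\epsilon)\big)\qquad\text{and}\qquad n=d^{O(k)},$$
*the estimator (1) satisfies $\mathbb E\,\mathcal E(\widehat h_S)\le\mathrm{opt}_M+2\epsilon$.*

Our last theorem gives the limits of these results. It holds for every learning algorithm, possibly randomized, whatever its running time.

**Theorem 5.** *Let the labels be noiseless.*

*(a) Let $\gamma>0$, $k\ge1$, $d>200k^2$ and $n\le d^{k/2}/5000$. For every algorithm there is a pair $(\Omega,\mu)$ on which its expected risk is at least $(40\sqrt k)^{-\gamma}/400$. The pair satisfies (M) with $C=1$, and (D) with $A=2$ and $\nu=\mathcal N(0,I)$.*

*(b) Let $m$ be a sufficiently large integer, $d=m^{11}$ and $n\le2^{m/2}$. For every algorithm there is a pair $(\Omega,\mu)$ on which its expected risk is at least $1/3$. The pair satisfies $\mu(\partial_1\Omega)=0$ and $\mu\le\nu_++\nu_-$, where $\nu_\pm$ are strongly log-concave probability measures.*

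**Remark 6.** Fix $\gamma>0$, $C\ge1$ and $A\ge2$. Let $n^*(\epsilon,d)$ be the least number of noiseless samples with which some algorithm has expected risk at most $\epsilon$ on all pairs satisfying (M) and (D). For small $\epsilon$ and all $d\ge d_0(\epsilon)$, Theorems 3 and 5(a) give
$$\epsilon^{-2/\gamma}\ \lesssim\ \frac{\log n^*(\epsilon,d)}{\log d}\ \lesssim\ \epsilon^{-2/\gamma}\log^2(1/\epsilon),$$
with constants depending only on $\gamma,C,A$. Thus the margin exponent determines the degree of the polynomial dependence on the dimension, up to a logarithmic factor.

## A Appendix

### A.1 Proof of Theorem 1

In Lemmas 8–10 we assume that $V$ is smooth on $\mathbb R^d$ and $\nabla^2V\succeq I$. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\nu)$, while $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are pointwise.

Let $\mathbb S_j$ be the space of symmetric tensors of order $j$, with $\mathbb S_0=\mathbb R$. Let $\Sigma$ denote symmetrization in all indices, which is an orthogonal projection. For fields $T$ with values in $\mathbb S_j$ and $U$ with values in $\mathbb R^d\otimes\mathbb S_j$, and for $J\in\{1,\dots,d\}^j$, set
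$$(\nabla T)_{aJ}:=\partial_aT_J,\qquad(\nabla^*U)_J:=\sum_a\partial_a^*U_{aJ},\qquad KT:=\nabla T-\Sigma\nabla T.$$
Here $\partial_a^*:=-\partial_a+\partial_aV$ is the formal adjoint of $\partial_a$ in $L^2(\nu)$. The operator $K$ plays the role of the curl.

Let $\mathcal W_j$ be the space of $T\in L^2(\nu;\mathbb S_j)$ whose distributional gradient lies in $L^2(\nu;\mathbb S_{j+1})$. Thus $KT=0$ on $\mathcal W_j$. This space is complete in the norm $(\|T\|^2+\|\nabla T\|^2)^{1/2}$, and it contains $\nabla^jP$ for every polynomial $P$.

**Lemma 7.** *Let $H\in\mathbb S_2\otimes\mathbb S_j$. Let $\tau$ exchange the first two indices, and let $\Sigma'$ symmetrize the last $j+1$ indices. Then $R:=H-\Sigma'H$ satisfies $\langle R,\tau R\rangle\ge0$.*

*Proof.* Replacing $H$ by $H-\Sigma H$ does not change $R$, so assume $\Sigma H=0$. Put $B:=\Sigma'H$ and $b:=\langle B,\tau B\rangle$.

Since $B$ is symmetric in its last $j+1$ indices, $\Sigma B$ is the average of $B$ and the $j+1$ tensors obtained by exchanging the first index of $B$ with another one. Each of these has inner product $b$ with $B$. As $\Sigma B=\Sigma H=0$, we get $|B|^2+(j+1)b=0$, so $b\le0$.

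Because $\tau H=H$, we have $\langle H,\tau B\rangle=\langle H,B\rangle=|B|^2$. Therefore
$$\langle R,\tau R\rangle=|H|^2-2|B|^2+b=|H-B-\tau B|^2-b\ge0.\qquad\square$$

**Lemma 8.** *Let $\varphi\in C_c^\infty(\mathbb R^d)$ and $\Theta\in C_c^\infty(\mathbb R^d;\mathbb S_j)$. Put $v:=\nabla^{j+1}\varphi$ and $U:=v+K\Theta$. Then*
$$\|v\|^2+\|\nabla v\|^2\le\|\nabla^*U\|^2.$$

*Proof.* We have $\partial_a\partial_b^*-\partial_b^*\partial_a=\partial_a\partial_bV$. Two integrations by parts give Bochner's formula
$$\|\nabla^*U\|^2=\int\sum_{a,b,J}\big(\partial_a\partial_bV\,U_{aJ}U_{bJ}+\partial_bU_{aJ}\,\partial_aU_{bJ}\big)\,d\nu\ \ge\ \|U\|^2+(\nabla U,\tau\nabla U).$$
Since $\Sigma U=v$, we have $|U|\ge|v|$.

Next, $\nabla U=\nabla v+R$ with $R=\nabla^2\Theta-\Sigma'\nabla^2\Theta$. The tensor $\nabla v$ is symmetric in all indices, so it is fixed by $\tau$ and orthogonal to $R$. By Lemma 7,
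$$\langle\nabla U,\tau\nabla U\rangle=|\nabla v|^2+\langle R,\tau R\rangle\ge|\nabla v|^2.\qquad\square$$

**Lemma 9.** *Every $T\in L^2(\nu;\mathbb S_j)$ with $\int T\,d\nu=0$ is an $L^2(\nu)$ limit of fields $\nabla^*U$, with $U$ as in Lemma 8.*

*Proof.* These fields form a linear space. It suffices to show that any $T\in L^2(\nu;\mathbb S_j)$ orthogonal to all of them is constant. Fix $\chi_1\in C_c^\infty(\mathbb R^d;[0,1])$ equal to one on the unit ball, and let $\chi:=\chi_1(\cdot/r)$ for $r\ge1$.

*Step 1: $KT=0$.* The operator $\nabla^*K$ is formally self-adjoint, because $(\Theta',\nabla^*K\Theta)=(K\Theta',K\Theta)$. Taking $\varphi=0$, we obtain $\nabla^*KT=0$ in the sense of distributions.

Let $T_\eta:=T*\rho_\eta$ be a standard mollification. The operator $\nabla^*K$ is the sum of a second-order operator with constant coefficients and a first-order operator $L$ with smooth coefficients. Hence
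$$\nabla^*KT_\eta=L(T*\rho_\eta)-(LT)*\rho_\eta.$$
Friedrichs' lemma [10] states that, for such $L$ and for $T\in L^2_{\rm loc}$, this commutator tends to zero in $L^2_{\rm loc}$ as $\eta\to0$. Now
$$(\chi^2T_\eta,\nabla^*KT_\eta)=\|\chi KT_\eta\|^2+2(\nabla\chi\otimes T_\eta,\chi KT_\eta).$$
The left side tends to zero, so
$$\limsup_{\eta\to0}\|\chi KT_\eta\|\le2\sup|\nabla\chi|\,\|T\|=O(1/r).$$
By weak compactness, $KT$ is square integrable on the ball of radius $r$, with $L^2(\nu)$ norm $O(1/r)$ there. Letting $r\to\infty$ gives $KT=0$.

*Step 2: $\nabla T=0$.* By Step 1, $\nabla T$ is symmetric. If $j\ge1$, the Poincaré lemma for distributions gives $T=\nabla T'$, and we may symmetrize $T'$. Repeating this, we obtain $T=\nabla^ju$ for a scalar distribution $u$.

Put $l:=j+1$. Taking $\Theta=0$ shows that $(\nabla^*)^l\nabla^lu=0$. This equation has smooth coefficients and principal part $(-\Delta)^l$, so $u$ is smooth by elliptic regularity. Repeated use of (F1) gives $\nabla^iu\in L^2(\nu)$ for all $i\le j$.

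We test with $\varphi=\chi^{2l}u$ and get $(\nabla^lu,\nabla^l(\chi^{2l}u))=0$. By the Leibniz rule,
$$|\nabla^l(\chi^{2l}u)-\chi^{2l}\nabla^lu|\le\frac{c'}r\,\chi^l\sum_{i\le j}|\nabla^iu|,$$
with $c'$ independent of $r$. The Cauchy–Schwarz inequality then yields $\|\chi^l\nabla^lu\|\le(c'/r)\sum_{i\le j}\|\nabla^iu\|$. Letting $r\to\infty$, we conclude that $\nabla T=\nabla^lu=0$. $\square$

**Lemma 10.** *Let $0\le j\le k+1$, and let $T\in\mathcal W_j$ be orthogonal to $\nabla^j\mathcal P_k$. Then, for every $Q\in\mathcal P_k$,*
$$(k+1-j)\,\|T\|^2\le\|\nabla T-\nabla^{j+1}Q\|^2.$$

*Proof.* We use downward induction on $j$. The case $j=k+1$ is trivial.

Let $j\le k$. Then $\nabla^j\mathcal P_k$ contains all constant symmetric tensors, so $\int T\,d\nu=0$. By Lemma 9, there are $U_n=v_n+K\Theta_n$ with $\nabla^*U_n\to T$. Lemma 8, applied to differences, shows that $v_n$ converges in $\mathcal W_{j+1}$. Its limit $v$ satisfies
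$$\|v\|^2+\|\nabla v\|^2\le\|T\|^2.\tag{6}$$

For $T'\in\mathcal W_j$, the tensor $\nabla T'$ is symmetric and hence orthogonal to $K\Theta_n$. Thus $(\nabla^*U_n,T')=(v_n,\nabla T')$, and in the limit
$$(T,T')=(v,\nabla T')\qquad\text{for all }T'\in\mathcal W_j.\tag{7}$$

Taking $T'=\nabla^jP$ in (7) shows that $v$ is orthogonal to $\nabla^{j+1}\mathcal P_k$. The induction hypothesis, with $Q=0$, gives $(k-j)\|v\|^2\le\|\nabla v\|^2$. With (6), we obtain $(k+1-j)\|v\|^2\le\|T\|^2$. Finally, taking $T'=T$ in (7),
$$\|T\|^2=(v,\nabla T-\nabla^{j+1}Q)\le\frac{\|T\|}{\sqrt{k+1-j}}\,\|\nabla T-\nabla^{j+1}Q\|.\qquad\square$$

We now prove Theorem 1 for a general strongly log-concave $\nu$. Fix $t>0$ and define
$$e_j(u):=\min_{P\in\mathcal P_k}\int|\nabla^j(u-P)|^2d\nu_t.$$
By (F3), Lemma 10 applies to $\nu_t$ after rescaling by $\sqrt{1+t}$. We use it with $T=\nabla^j(u-P)$, where $P$ attains $e_j(u)$, and minimize over $Q$. This gives
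$$(k+1-j)\,e_j(u)\le(1+t)\,e_{j+1}(u),\qquad0\le j\le k,\tag{8}$$
whenever $\nabla^ju$ and $\nabla^{j+1}u$ lie in $L^2(\nu_t)$. We also use Jensen's inequality in the form
$$\int(G_tu)^2d\nu\le\int u^2d\nu_t.\tag{9}$$

*Proof of (3).* By truncating $f$ and multiplying by a cutoff, we may assume that $f$ is Lipschitz. Let $Q_t$ attain $e_0(f)$. By (8) and (9),
$$\int(G_tf-G_tQ_t)^2d\nu\le\frac{1+t}{k+1}\int|\nabla f|^2d\nu_t.$$
As $t\to0$, $G_tf\to f$ uniformly and $\nu_t\to\nu$ in total variation. Since $G_tQ_t\in\mathcal P_k$, inequality (3) follows.

*Proof of (4).* Let $0<t<s$ and $u:=G_{s-t}g$. All derivatives of $u$ are bounded. Iterating (8) gives
$$\binom{k+1}{j}\frac{e_0(u)}{(1+t)^j}\le\frac1{j!}\int|\nabla^ju|^2d\nu_t,\qquad0\le j\le k+1.$$
Multiply by $(s-t)^j$ and sum over $j$. By (2) and the binomial theorem, $\big(\frac{1+s}{1+t}\big)^{k+1}e_0(u)\le1$.

Let $Q$ be the orthogonal projection of $u$ onto $\mathcal P_k$ in $L^2(\nu_t)$, so that $\int Q^2d\nu_t\le1$. Put $P:=G_tQ$. Then (9) and (2) give
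$$\int(G_sg-P)^2d\nu\le\Big(\frac{1+t}{1+s}\Big)^{k+1},\qquad\int\sum_{j=0}^k\frac{t^j}{j!}|\nabla^jP|^2d\nu\le1.\tag{10}$$
Letting $t\to0$ in the first bound proves (4). $\square$

### A.2 Proof of Theorem 2

The resampling operator below is familiar from stochastic localization, see [16]. Smoothing before truncating the degree was used on the discrete cube in [9].

If $\partial\Omega=\emptyset$, then $\mathbf 1_\Omega$ is constant and there is nothing to prove. Otherwise define
$$\rho(x):=(2\cdot\mathbf 1_\Omega(x)-1)\operatorname{dist}(x,\partial\Omega).$$
Every segment from $\Omega$ to its complement meets $\partial\Omega$, so $\rho$ is $1$-Lipschitz.

Let $s:=\delta/\sqrt k\le1$, let $X\sim\nu$, and put $Y:=X+\sqrt sZ$ with $Z$ independent of $X$. Given $Y$, let $X'$ be a conditionally independent copy of $X$. Define $g(y):=\mathbb P(X'\in\Omega\mid Y=y)$. Then $G_sg(X)=\mathbb P(X'\in\Omega\mid X)$, and therefore
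$$|\mathbf 1_\Omega(X)-G_sg(X)|=\mathbb P\big(\mathbf 1_\Omega(X')\ne\mathbf 1_\Omega(X)\mid X\big).$$

Given $Y=y$, both $X$ and $X'$ have density proportional to $\exp(-V(x)-|x-y|^2/(2s))$. By (F2) with $\sigma^2=s$, we have $\mathbb E\,e^{a(\rho(X)-\rho(X'))}\le e^{a^2s}$ for all $a$. Hence
$$\mathbb P\big(|\rho(X)-\rho(X')|>\delta\big)\le2e^{-\delta^2/(4s)}.$$
This event occurs whenever $X\notin\partial_\delta\Omega$ and the labels of $X$ and $X'$ differ. Using (D) outside $\partial_\delta\Omega$, we obtain
$$\int|\mathbf 1_\Omega-G_sg|\,d\mu\le\mu(\partial_\delta\Omega)+2Ae^{-\delta\sqrt k/4}.$$

Take $P$ from (10) with $t=s/2$. Since $s\le1$, we have $(1+t)/(1+s)\le e^{-s/4}$. By Cauchy–Schwarz and (D),
$$\int|G_sg-P|\,d\mu\le\sqrt A\,e^{-sk/8}=\sqrt A\,e^{-\delta\sqrt k/8}.$$
Adding the two bounds proves (5). For $\delta=(\epsilon/(2C))^{1/\gamma}$ and $k=k_\epsilon$, each term on the right of (5) is at most $\epsilon/2$.

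It remains to construct the network. For these parameters $\delta\sqrt k\ge2$, so $t\ge1/k$. By (D) and the second bound in (10), there is $x_0\in[0,1]^d$ with
$$\sum_{j=0}^k\frac{k^{-j}}{j!}|\nabla^jP(x_0)|^2\le A.$$
Expand $P$ at $x_0$, with one term for each ordered tuple of coordinates. By Cauchy–Schwarz, the absolute values of the coefficients sum to at most
$$\sum_{j=0}^k\frac{d^{j/2}}{j!}|\nabla^jP(x_0)|\le\sqrt A\,\Big(\sum_{j=0}^k\frac{(dk)^j}{j!}\Big)^{1/2}\le\sqrt A\,(ed)^{k/2}.$$
To each non-constant term we apply the polarization identity
$$z_1\cdots z_j=\frac{j^j}{j!\,2^j}\sum_{\xi\in\{\pm1\}^j}\xi_1\cdots\xi_j\Big(\frac1j\sum_{i=1}^j\xi_iz_i\Big)^j.$$
Thus $P$ is a constant plus a linear combination of at most $2(2d)^k$ functions $\ell(x)^j$. Here $j\le k$, and $\ell$ is affine with $|\ell|\le1$ on $[0,1]^d$. The absolute values of the coefficients sum to at most $\Lambda:=\sqrt A\,e^k(ed)^{k/2}$.

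Replace each power $z^j$ by its piecewise linear interpolant on $q:=\lceil k\sqrt{\Lambda/\epsilon}\,\rceil$ equal subintervals of $[-1,1]$. This uses $q$ neurons and has error at most $k^2/(2q^2)$. The resulting network satisfies $|\Phi-P|\le\epsilon$ on $[0,1]^d$. Since $A/\epsilon\le e^k$ and $k\ge64$, the number of neurons is at most
$$2(2d)^kq\le4k\,7^kd^{5k/4}\le(4d)^{2k}.\qquad\square$$

### A.3 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* We follow [13]. For $u\in\mathbb R$ and $y\in\{0,1\}$, the set of $t\in[0,1]$ with $\mathbf 1_{\{u\ge t\}}\ne y$ has length at most $\phi(u,y)/2$. Also, $\phi(u,y)/2\le|u-y|$.

Let $P$ be the polynomial of Theorem 2. By the choice of $\widehat t$ and $\widehat P$, the empirical risk of $\widehat h_S$ is at most
$$\frac1{2n}\sum_{i=1}^n\phi(\widehat P(x_i),y_i)\le\frac1{2n}\sum_{i=1}^n\phi(P(x_i),y_i)\le\frac1n\sum_{i=1}^n|P(x_i)-y_i|.$$
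The expectation of the right side is at most $\mathcal E(\mathbf 1_\Omega)+\epsilon$.

The sets $\{Q\ge0\}$ with $Q\in\mathcal P_k$ have VC dimension at most $(d+1)^k$. For a class of VC dimension $D$, the expected supremum of the difference between risk and empirical risk is at most $c\sqrt{D/n}$ [21, Section 8.3]. This proves the theorem. $\square$

*Proof of Corollary 4.* Write $\Omega=\{g\le0\}$, where $g(x)=\max_{i\le M}(\langle u_i,x\rangle-b_i)$ and $|u_i|=1$. Then $g$ is convex, $|\nabla g|=1$ almost everywhere, and $\partial_\delta\Omega\subset\{|g|\le\delta\}$.

Put $\psi:=\min\{2\delta,\max\{0,g+\delta\}\}$ and let $g_\eta$ be a mollification of $g$. We have $\Delta g_\eta\ge0$, and $\nabla g_\eta$ lies in the convex hull of the $u_i$. Integration by parts gives
$$\int\langle\nabla\psi,\nabla g_\eta\rangle\,d\mu=\int\psi\,\big(\langle\nabla V,\nabla g_\eta\rangle-\Delta g_\eta\big)\,d\mu\le2\delta\int\max_i|\langle\nabla V,u_i\rangle|\,d\mu.$$
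As $\eta\to0$, the left side tends to $\mu(|g|\le\delta)$.

Since $\nabla^2V\preceq\kappa I$, for every $a\in\mathbb R$ we have
$$1=\int e^{-V(x-au_i)}dx\ge e^{-\kappa a^2/2}\int e^{a\langle\nabla V,u_i\rangle}d\mu.$$
So each $\langle\nabla V,u_i\rangle$ is subgaussian, and the expected maximum above is at most $\sqrt{2\kappa\log(2M)}$. Hence (M) holds with $\gamma=1$ and $C=2\sqrt{2\kappa\log(2M)}$.

Apply Theorem 3 with $A=1$ and $n=\lceil c^2(d+1)^{k_\epsilon}/\epsilon^2\rceil$. The estimator does not depend on $\Omega$, so we may take the infimum over $\Omega$. $\square$

### A.4 Proof of Theorem 5

*Part (a).* Let $\nu=\mathcal N(0,I)$, and set
$$\delta:=\frac1{40\sqrt k},\qquad m:=\Big\lfloor\frac{d-1}k\Big\rfloor,\qquad D:=m^k.$$
Then $m\ge200k$ and $m^2\ge d$, so $n\le D/5000$. Split the first $km$ coordinates of $x$ into blocks $z_1,\dots,z_k\in\mathbb R^m$. For a standard Gaussian tensor $T\in\mathbb R^D$, define
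$$p_T(x):=D^{-1/2}\langle T,z_1\otimes\cdots\otimes z_k\rangle,\qquad\omega_T:=\sum_{j\ge1}\frac{\delta^j}{j!}|\nabla^jp_T|,$$
and $E_T:=\{|p_T|\ge1/10,\ \omega_T<1/10\}$. By Taylor's formula, $p_T$ has no zero within distance $\delta$ of a point of $E_T$.

We first show that $E_T$ is large on average.

- In $L^2(\nu)$ we have $\|p_T\|^2=|T|^2/D$ and $\|\nabla^jp_T\|^2\le k^j\|p_T\|^2$. Thus $\mathbb E\|\omega_T\|^2\le(e^{1/40}-1)^2$, and $\mathbb E\,\nu(\omega_T\ge1/10)\le0.07$.
- For fixed $x$, the variable $p_T(x)$ is centred Gaussian with variance $w(x)=\prod_i|z_i|^2/m^k$. Under $\nu$, the function $w$ has mean one and variance $(1+2/m)^k-1\le0.011$. So $\nu(w<1/2)\le0.05$.
- If $w(x)\ge1/2$, then $\mathbb P(|p_T(x)|<1/10)\le0.12$.

Together these give $\mathbb E\,\nu(E_T^c)\le1/4$.

Let $H:=\{x_d\le-2\}$, and define
$$\Omega_T:=\{x_d\ge-1\}\cup\{p_T>0\},\qquad d\mu_T:=\big(\delta^\gamma\mathbf 1_{E_T\cap H}+a_T\mathbf 1_{\{x_d\ge0\}}\big)\,d\nu,$$
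where $a_T\in[0,2]$ normalizes $\mu_T$. Points of $E_T\cap H$ have distance more than $\delta$ from $\partial\Omega_T$, and points with $x_d\ge0$ have distance at least one. Hence (M) holds with $C=1$, and (D) holds with $A=2$.

Let $\nu_H$ be $\nu$ conditioned on $H$. Since $p_T$ and $E_T$ do not involve $x_d$, the estimates above also hold under $\nu_H$. Put $\psi(u):=\max\{-1,\min\{1,10u\}\}$. For a classifier $h$, define
$$F(T,h):=\int\psi(p_T)\,(2h-1)\,d\nu_H.$$
For fixed $h$, this function of $T$ is odd and $10D^{-1/2}$-Lipschitz. By (F2), it is centred and subgaussian with variance proxy $100/D$.

Each labelled example has density at most $4$ with respect to the product of $\nu$ and the uniform law on $\{0,1\}$. So the mutual information between $T$ and the output $\widehat h$ of the algorithm is at most $n\log4$. The Donsker–Varadhan inequality, used as in [22], gives
$$\mathbb E\,F(T,\widehat h)\le\inf_{a>0}\Big(\frac{n\log4}a+\frac{50a}D\Big)=\sqrt{\frac{200\,n\log4}D}\le\frac14.$$

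The function $\frac12\big(1-\psi(p_T)(2\widehat h-1)\big)$ is at most one. On $E_T\cap H$ it is the indicator of $\{\widehat h\ne\mathbf 1_{\Omega_T}\}$. Therefore the risk, averaged over $T$ and the sample, is at least
$$\delta^\gamma\,\nu(H)\Big(\frac{1-1/4}2-\frac14\Big)\ge\frac{\delta^\gamma}{400}.$$
Some $T$ attains this bound.

*Part (b).* Let $L:=m^{10}$ and $\lambda:=\mathcal N(0,I_m/2)$. Fix a smooth $\beta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/8]$ and equals one on $[1/4,\infty)$. For a uniformly random odd function $\xi:\{\pm1\}^m\to\{\pm1\}$, define on $\mathbb R^m$
$$\varphi(z):=\xi(\operatorname{sign}z)\prod_{i=1}^m\beta(m|z_i|).$$
This function is smooth and odd, with $|\varphi|\le1$ and $\int\varphi^2d\lambda\ge1/2$. Moreover, $|\nabla\varphi|=O(m^{3/2})$ and $|\nabla^2\varphi|=O(m^3)$. Take $\eta:=c_0m^{-3}$ with a sufficiently small absolute constant $c_0>0$. Then
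$$\nu_\pm:=\big((1\pm\eta\varphi)\lambda\big)^{\otimes L}$$
are strongly log-concave probability measures on $\mathbb R^{mL}=\mathbb R^d$.

Let $f(x)$ be the average of $\varphi$ over the $L$ blocks of $x$, and put $\Omega:=\{f>0\}$. Under $\nu_\pm$, the mean of $\pm f$ is at least $\eta/2$. Hoeffding's inequality gives
$$\nu_\pm(\pm f<\eta/4)\le e^{-L\eta^2/32}=e^{-c_0^2m^4/32}.$$
Let $\mu$ be the average of the two conditional measures $\nu_\pm(\,\cdot\mid\pm f\ge\eta/4)$. For large $m$ we have $\mu\le\nu_++\nu_-$. The Lipschitz constant of $f$ is $O(m^{-7/2})=o(\eta)$, so also $\mu(\partial_1\Omega)=0$.

Consider the $n$ training examples together with one test example. Up to $o(1)$ in total variation, each is generated by choosing a uniform label and then drawing the point from the corresponding measure $\nu_\pm$.

In this model, assign to each block $z$ the pair of opposite orthants $\{\pm\operatorname{sign}z\}$. Since $\varphi$ is odd, these pairs are independent and uniform among $2^{m-1}$ values. With probability at least $1-nL^22^{1-m}=1-o(1)$, no pair of the test point occurs in the training set.

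On that event, flip the test label and negate $\xi$ on the pairs of the test point. This leaves the joint density unchanged. Hence the test label is uniform given the training set and the test point. The risk averaged over $\xi$ is therefore at least $1/2-o(1)$, which exceeds $1/3$ for large $m$. $\square$
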